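\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Val}{Val}

\title{A Short Proof of Convergence for Finite Zero-Sum\\ State-Blind Stochastic Games\\ with Vanishing Stage Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a state-blind stochastic game, the players see each other's actions but never the state. Novikov considered finite zero-sum games of this kind, with payoffs weighted by a continuous nonincreasing probability density. He proved that, as the stage durations vanish, the values converge uniformly to the viscosity solution of a Hamilton--Jacobi equation. This solution is unique among continuous functions that vanish at the horizon.

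We give a short, self-contained proof of this theorem, uniqueness included. The values of the discrete games satisfy an exact mean value formula, and so does every viscosity solution. A single backward induction on this formula gives convergence, uniqueness and an error bound.
\end{abstract}

\tableofcontents

\bigskip
\noindent\textbf{Notation:}
\begin{itemize}
\item $\Omega$ is a finite set, and $\Delta\subset\R^\Omega$ is the set of probability vectors on $\Omega$;
\item $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean scalar product and norm, and $\|f\|_\infty:=\sup|f|$;
\item $p*\mu$ is the product of the row vector $p$ and the matrix $\mu$;
\item $\Val[F(i,j)]$ is the value in mixed actions of the matrix game $F$. It is monotone in $F$ and commutes with the addition of constants, so that
\begin{equation}\label{val}
\min_{i,j}(F-G)(i,j)\le \Val[F]-\Val[G]\le\max_{i,j}(F-G)(i,j).
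\end{equation}
\end{itemize}

\section{Introduction}

\textbf{Zero-sum stochastic games} go back to \cite{Sha53}. In the version \textbf{with stage duration}, due to \cite{Ney13}, a stage of length $h$ has its payoff and its probabilities of leaving the current state multiplied by $h$. When the state is observed, the limit of the values as $h\to0$ is described in \cite{Ney13} and \cite{SV16}.

\textbf{State-blind games with stage duration} are the subject of \cite{Nov25}. Its main result, \cite[Theorem~2]{Nov25}, identifies the limit of the values of a finite game with the unique viscosity solution of a partial differential equation. The proof there, the only one we know of, follows the treatment of a related model in \cite{Sor18} and has four parts. An equi-Lipschitz estimate is obtained by following optimal Markov strategies. The Arzel\`a--Ascoli theorem provides accumulation points. These are shown to be viscosity solutions by tracking approximate maximum points. Finally, a uniqueness theorem of the type proved in \cite{CL83} is quoted, and convergence depends on it. The general method of \cite{BS91} would avoid the Lipschitz estimate, but it takes as input a comparison theorem for semicontinuous solutions.

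\textbf{The goal of this article} is a simpler proof of the same result, stated below as \textbf{Theorem~\ref{main}}. The starting point is that the Shapley equation, tested against a \emph{linear} function, leaves no error term. Hence the value satisfies an exact mean value formula between any two decision times, however many stages lie between them. Viscosity solutions satisfy the same formula. A backward induction shows that two functions that satisfy it along a fine partition, and are small near the horizon, are close. Applied to a partition and a refinement of it, this gives convergence. Applied to a partition and a viscosity solution, it gives uniqueness. The proof uses no optimal strategies, extracts no subsequences, and quotes no result on viscosity solutions.

\textbf{The ideas that we borrow} come from differential games. The mean value formula is an endpoint version of the property that defines Subbotin's minimax solutions \cite{Sub95}, which are known to coincide with viscosity solutions. Lemma~\ref{compare} is a discrete form of the uniqueness argument for minimax solutions; see \cite{Sub95} and \cite{GLP20}. Like the doubling of variables in \cite{CL83}, it compares two functions at two different points. Its choice of direction is the extremal shift of \cite{KS88}, which was applied to approximations of stochastic games in \cite{Ave16}. Lemma~\ref{mean}(2) is a cone-of-dependence argument, cf.\ \cite{CL83}, and square-root error bounds are classical for monotone schemes \cite{CL84}. Our contribution is to notice that the discrete values themselves satisfy the formula exactly, and to deduce the whole theorem from this.

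\section{Organization of the paper}

The model is described in \S\ref{model}. Theorem~\ref{main} is stated in \S\ref{statement} and proved in \S\ref{proof}. The discounted case is deduced in \S\ref{disc}, and \S\ref{final} contains two comments.

\section{State-blind stochastic games with stage duration}

\subsection{The model}\label{model}

A \emph{finite state-blind stochastic game} $(\Omega,I,J,g,q)$ consists of:
\begin{itemize}
\item finite nonempty sets $\Omega$ of states, and $I$, $J$ of actions of players 1 and 2;
\item a payoff function $g:I\times J\times\Omega\to\R$, extended to $\Delta$ by $g(i,j,p):=\sum_\omega p(\omega)g(i,j,\omega)$;
\item a kernel $q(i,j)=P(i,j)-Id$, where each $P(i,j)$ is a row-stochastic matrix on $\Omega$.
\end{itemize}

Fix a horizon $T\in(0,+\infty]$ and a continuous nonincreasing weight $k:[0,T)\to[0,+\infty)$ with $\int_0^Tk=1$. A \emph{partition} $\Pi$ is a sequence $0=t_1<t_2<\cdots$ tending to $T$. Its stage durations are $h_n:=t_{n+1}-t_n$, and its \emph{mesh} is $\delta(\Pi):=\sup_nh_n$. We always assume $\delta(\Pi)\le1$, so that the matrices $Id+h_nq(i,j)$ are row-stochastic.

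\begin{definition}[\cite{Nov25}]
The \emph{game with partition $\Pi$, initial time $t_n$ and initial law $p\in\Delta$} is played as follows. The state $\omega_n$ has law $p$. At each stage $l\ge n$, the players simultaneously choose $i_l\in I$ and $j_l\in J$, possibly at random, having observed only the earlier actions. Then $\omega_{l+1}$ is drawn from row $\omega_l$ of $Id+h_lq(i_l,j_l)$. Player~1 maximizes, and player~2 minimizes,
$$E\Big(\sum\nolimits_{l\ge n}h_l\,k(t_l)\,g(i_l,j_l,\omega_l)\Big).$$
The value is denoted by $v_\Pi(t_n,p)$. It is extended to $[0,T)\times\Delta$ by linear interpolation in time.
\end{definition}

\subsection{Theorem~\ref{main}: the values converge uniformly to the unique viscosity solution that vanishes at the horizon}\label{statement}

For $t\in[0,T)$, $p\in\Delta$ and $\xi\in\R^\Omega$, put
$$H(t,p,\xi):=\Val\big[k(t)g(i,j,p)+\langle p*q(i,j),\xi\rangle\big].$$
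We consider the equation
\begin{equation}\label{pde}
\partial_tu(t,p)+H(t,p,\nabla u(t,p))=0.
\end{equation}

\begin{definition}
A continuous function $u:[0,T)\times\Delta\to\R$ is a \emph{viscosity solution} of \eqref{pde} if, for every $\mathcal C^1$ function $\psi$, the quantity $\partial_t\psi+H(t,p,\nabla\psi)$ is nonnegative at each local maximum of $u-\psi$ and nonpositive at each local minimum. Extrema are relative to $[0,T)\times\Delta$. We say that $u$ \emph{vanishes at $T$} if $\|u(t,\cdot)\|_\infty\to0$ as $t\to T$.
\end{definition}

\begin{remark}[Conventions]
Testing only strict extrema, as in \cite{Nov25}, gives the same notion, since one can add to $\psi$, or subtract from it, the squared distance to the extremum. By a cutoff, $\psi$ need only be defined near the extremum. Uniqueness requires a condition at $T$, because adding a constant to a solution gives another one. Continuity and vanishing at $T$ are implicit in \cite{Nov25}; they are the conventions of \cite{Sor18}, from which that article takes uniqueness.
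\end{remark}

\begin{theorem}\label{main}
Let $(\Omega,I,J,g,q)$ be a finite state-blind stochastic game, and let $T$ and $k$ be as in \S\ref{model}. As $\delta(\Pi)\to0$, the values $v_\Pi$ converge uniformly on $[0,T)\times\Delta$. Their limit $v$ is the unique viscosity solution of \eqref{pde} that vanishes at $T$.

Moreover, there is a constant $C$, depending only on the game and on $k(0)$, such that for every partition $\Pi$ and every $S\in(0,T)$,
\begin{equation}\label{rate}
\|v_\Pi-v\|_\infty\le2\|g\|_\infty\int_S^Tk+Ce^{CS}\sqrt{\delta(\Pi)}.
\end{equation}
\end{theorem}

The first paragraph is \cite[Theorem~2]{Nov25}. The bound \eqref{rate} is a by-product of our proof.

\subsection{The proof of Theorem~\ref{main}}\label{proof}

\subsubsection{Preliminaries: the Shapley equation}

The vector $p*q(i,j)$ is a difference of two probability vectors, so $|p*q(i,j)|\le2$. By \eqref{val}, there is a constant $L$, depending only on the game and on $k(0)$, such that
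\begin{align}
|H(t,p,\xi)-H(t,p,\xi')|&\le2|\xi-\xi'|,\label{H1}\\
|H(t,p,\xi)-H(t',p',\xi)|&\le L|k(t)-k(t')|+L(1+|\xi|)\,|p-p'|.\label{H2}
\end{align}
In particular, $H$ is continuous. The next lemma collects standard facts.

\begin{lemma}\label{basic}
The value $v_\Pi$ exists, is Lipschitz with a constant independent of $\Pi$, and satisfies
\begin{gather}
v_\Pi(t_n,p)=\Val\big[h_nk(t_n)g(i,j,p)+v_\Pi\big(t_{n+1},\,p+h_n\,p*q(i,j)\big)\big],\label{shapley}\\
\|v_\Pi(t_n,\cdot)\|_\infty\le\|g\|_\infty\Big(\int_{t_n}^Tk+k(0)\delta(\Pi)\Big).\label{tail}
\end{gather}
\end{lemma}

\begin{proof}
Since $h_lk(t_l)\le\int_{t_l}^{t_{l+1}}k+\delta(\Pi)(k(t_l)-k(t_{l+1}))$, the weights are summable, and the right side of \eqref{tail} bounds every total payoff. When $(i,j)$ is played at stage $n$, the law of the state given the past actions moves from $p$ to $p+h_n\,p*q(i,j)$. By backward induction, the games stopped after stage $m$ therefore have values, which satisfy \eqref{shapley} for $n\le m$. As $m\to\infty$, their payoffs converge uniformly in the strategies and in $p$. This gives the existence of $v_\Pi$, \eqref{shapley} and \eqref{tail}.

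For fixed strategies, the payoff is linear in $p$, with coefficients bounded by $\|g\|_\infty(1+k(0))$. Hence $v_\Pi(t_n,\cdot)$ is $M$-Lipschitz, where $M:=\sqrt{|\Omega|}\,\|g\|_\infty(1+k(0))$. Then \eqref{val} and \eqref{shapley} give $|v_\Pi(t_n,p)-v_\Pi(t_{n+1},p)|\le(k(0)\|g\|_\infty+2M)h_n$. Interpolation preserves both Lipschitz bounds.
\end{proof}

\subsubsection{The mean value formula}

\begin{definition}
Let $0\le s<t<T$. A continuous function $u:[0,T)\times\Delta\to\R$ satisfies the \emph{mean value formula on $[s,t]$} if, for all $p\in\Delta$ and $\xi\in\R^\Omega$, there are a time $\tau\in[s,t]$ and points $r,z\in\Delta$ at distance at most $2(t-s)$ from $p$ such that
\begin{equation}\label{mv}
u(t,r)-u(s,p)=\langle r-p,\xi\rangle-(t-s)H(\tau,z,\xi).
\end{equation}
\end{definition}

Note that $\xi$ is arbitrary: it need not be related to a gradient of $u$.

\begin{lemma}\label{mean}
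The mean value formula on $[s,t]$ holds in each of the following cases:
\begin{enumerate}
\item $u=v_\Pi$, and $s,t\in\Pi$;
\item $u$ is a viscosity solution of \eqref{pde}.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $p$ and $\xi$, and put
$$B:=\{z\in\Delta:|z-p|\le2(t-s)\},\qquad c:=\max_{[s,t]\times B}H(\cdot,\cdot,\xi),$$
and $W(\tau,z):=u(\tau,z)-\langle z,\xi\rangle+c\tau$. We will show that
\begin{equation}\label{W}
W(s,p)\le\max_{r\in B}W(t,r).
\end{equation}
This says that \eqref{mv} holds with $\ge$ for some $(\tau,r,z)\in[s,t]\times B\times B$. The same argument, with minima in place of maxima and $-\eta$ in place of $\eta$ below, gives a triple for which it holds with $\le$. Since $[s,t]\times B\times B$ is convex, the intermediate value theorem then gives \eqref{mv}.

\emph{Case 1.} Let $s\le t_n<t$ and $z\in B$. Apply \eqref{val} to the matrix in \eqref{shapley} and the matrix that defines $h_nH(t_n,z,\xi)$. The terms containing $g$ cancel, so for some $z'=z+h_n\,z*q(i,j)$,
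$$v_\Pi(t_n,z)-h_nH(t_n,z,\xi)\le v_\Pi(t_{n+1},z')-\langle z'-z,\xi\rangle.$$
Thus $W(t_n,z)\le W(t_{n+1},z')$, with $z'\in\Delta$ and $|z'-z|\le2h_n$. Start from $(s,p)$ and repeat this step until time $t$. All the points obtained lie in $B$, and \eqref{W} follows.

\emph{Case 2.} Put $b(\tau,z):=4(\tau-s)^2-|z-p|^2$, and consider the cone
$$D:=\{(\tau,z)\in(s,t]\times\Delta:b(\tau,z)>0\}\subset[s,t]\times B.$$
For $\eta>0$, the function $W+\eta\log b$ tends to $-\infty$ as $b\to0$, so it attains its maximum over $D$ at some $(\tau,z)$. Suppose that $\tau<t$. Then $(\tau,z)$ is a local maximum of $u-\psi$, where $\psi:=\langle z,\xi\rangle-c\tau-\eta\log b$. By the viscosity inequality and \eqref{H1},
$$0\le\partial_\tau\psi+H(\tau,z,\nabla\psi)\le-c+H(\tau,z,\xi)-\frac{4\eta}{b}\big(2(\tau-s)-|z-p|\big)<0,$$
which is absurd. So the maximum is attained at time $t$, and everywhere on $D$ we have
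$$W+\eta\log b\le\max_{r\in B}W(t,r)+\eta\log\big(4(t-s)^2\big).$$
Let $\eta\to0$. Since $(s,p)$ lies in the closure of $D$, we obtain \eqref{W}.
\end{proof}

\subsubsection{The backward induction}

\begin{lemma}\label{compare}
Let $\Pi=\{t_n\}$ be a partition of mesh $\delta$, and let $A:=8+10L$. If $u$ and $w$ satisfy the mean value formula on every $[t_n,t_{n+1}]$, then for all $n\le m$,
$$\|u(t_n,\cdot)-w(t_n,\cdot)\|_\infty\le\|u(t_m,\cdot)\|_\infty+\|w(t_m,\cdot)\|_\infty+e^{A(t_m+k(0))}\sqrt\delta.$$
\end{lemma}

\begin{proof}
Put $\varepsilon:=\|u(t_m,\cdot)\|_\infty+\|w(t_m,\cdot)\|_\infty$ and
$$\varphi(d):=\sqrt{|d|^2+\delta},\qquad a_n:=h_n+k(t_n)-k(t_{n+1}),\qquad K_n:=\prod_{l=n}^{m-1}(1+Aa_l).$$
Then $1\le K_n\le e^{A(t_m+k(0))}$. We prove by backward induction on $n$ that
\begin{equation}\label{ind}
u(t_n,p)-w(t_n,p')\le\varepsilon+K_n\varphi(p-p')\qquad\text{for all }p,p'\in\Delta.
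\end{equation}
The lemma follows by taking $p=p'$ and by exchanging $u$ and $w$.

For $n=m$, \eqref{ind} is clear. Assume it for $n+1$, and write $h:=h_n$, $K:=K_{n+1}$ and $d:=p-p'$. Apply \eqref{mv} to $u$ at $p$ and to $w$ at $p'$, with the same vector
$$\xi:=Kd/\varphi(d).$$
This gives triples $(\tau,r,z)$ and $(\tau',r',z')$. Put $d':=r-r'$, and note that $|d'-d|\le4h$ and $|z-z'|\le|d|+4h$. Subtracting the two formulas and using the induction hypothesis, we get
$$u(t_n,p)-w(t_n,p')\le\varepsilon+\big[K\varphi(d')-\langle d'-d,\xi\rangle\big]+h\big[H(\tau,z,\xi)-H(\tau',z',\xi)\big].$$

We have $2\varphi(d)\varphi(d')\le\varphi(d)^2+\varphi(d')^2=2\varphi(d)^2+2\langle d'-d,d\rangle+|d'-d|^2$. Since $h\le\delta\le\varphi(d)^2$, it follows that
$$K\varphi(d')-\langle d'-d,\xi\rangle\le K\varphi(d)+\frac{8Kh^2}{\varphi(d)}\le(1+8a_n)K\varphi(d).$$
Next, $1+|\xi|\le2K$, and both $h$ and $|d|$ are at most $\varphi(d)$, because $h\le\delta\le\sqrt\delta$. So \eqref{H2} gives
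$$h\big[H(\tau,z,\xi)-H(\tau',z',\xi)\big]\le Lh\big(k(t_n)-k(t_{n+1})\big)+2LKh(|d|+4h)\le10La_nK\varphi(d).$$
These two bounds add up to $(1+Aa_n)K\varphi(d)=K_n\varphi(d)$, which proves \eqref{ind}.
\end{proof}

\subsubsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Convergence.} Let $\Pi=\{t_n\}$, and let $\Pi'\supset\Pi$ be a finer partition. By Lemma~\ref{mean}(1), both $v_\Pi$ and $v_{\Pi'}$ satisfy the mean value formula on every $[t_n,t_{n+1}]$. Given $S\in(0,T)$, let $t_m$ be the first point of $\Pi$ with $t_m\ge S$, so that $t_m\le S+1$. At times $t_n$ with $n\ge m$, both values are bounded by \eqref{tail}. At times $t_n$ with $n<m$, Lemma~\ref{compare} applies. Hence, for every $n$,
$$\|v_\Pi(t_n,\cdot)-v_{\Pi'}(t_n,\cdot)\|_\infty\le2\|g\|_\infty\Big(\int_S^Tk+k(0)\delta(\Pi)\Big)+e^{A(S+1+k(0))}\sqrt{\delta(\Pi)}.$$
By Lemma~\ref{basic}, passing to times outside $\Pi$ adds at most a constant times $\delta(\Pi)$. So \eqref{rate} holds with $v_{\Pi'}$ in place of $v$, for a suitable $C$.

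The right side of \eqref{rate} is made arbitrarily small by choosing first $S$ and then $\delta(\Pi)$. Any two partitions are refined by their union, so the family $(v_\Pi)$ is uniformly Cauchy as $\delta(\Pi)\to0$. Its limit $v$ is continuous, and letting $\delta(\Pi')\to0$ gives \eqref{rate}. Applying \eqref{tail} to partitions that contain $t$ gives $\|v(t,\cdot)\|_\infty\le\|g\|_\infty\int_t^Tk$, so $v$ vanishes at $T$.

\emph{The limit is a solution.} Fix $(s,p)\in[0,T)\times\Delta$ and a $\mathcal C^1$ function $\psi$, and put $\xi:=\nabla\psi(s,p)$. For small $h>0$, choose $\Pi$ containing $s$ and $s+h$, with $\|v_\Pi-v\|_\infty\le h^2$. By Lemma~\ref{mean}(1) and the continuity of $H$, there is $r_h\in\Delta$ with $|r_h-p|\le2h$ and
$$v(s+h,r_h)-v(s,p)=\langle r_h-p,\xi\rangle-hH(s,p,\xi)+o(h).$$
Subtracting the first-order expansion of $\psi$, we obtain
$$(v-\psi)(s+h,r_h)-(v-\psi)(s,p)=-h\big(\partial_t\psi(s,p)+H(s,p,\xi)\big)+o(h).$$
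For small $h$, the left side is nonpositive if $(s,p)$ is a local maximum of $v-\psi$, and nonnegative if it is a local minimum. Dividing by $h$ and letting $h\to0$ gives both viscosity inequalities.

\emph{Uniqueness.} Let $u$ be a viscosity solution that vanishes at $T$, and let $0\le s<S<T$. By Lemma~\ref{mean}, we may apply Lemma~\ref{compare} to $u$ and $v_\Pi$, for any $\Pi$ containing $s$ and $S$. Letting $\delta(\Pi)\to0$, we get
$$\|u(s,\cdot)-v(s,\cdot)\|_\infty\le\|u(S,\cdot)\|_\infty+\|v(S,\cdot)\|_\infty.$$
The right side tends to $0$ as $S\to T$. Hence $u=v$.
\end{proof}

\section{The discounted case}\label{disc}

We now recover \cite[Corollary~1]{Nov25}. Let $T=+\infty$ and $k(t)=\lambda e^{-\lambda t}$ with $\lambda>0$, and consider
\begin{equation}\label{stat}
\lambda w(p)=\Val\big[\lambda g(i,j,p)+\langle p*q(i,j),\nabla w(p)\rangle\big].
\end{equation}
A viscosity solution of \eqref{stat} is a continuous function $w:\Delta\to\R$ such that, for every $\mathcal C^1$ function $\chi$, we have $\lambda w(p)\le H(0,p,\nabla\chi(p))$ at each local maximum of $w-\chi$, and the reverse inequality at each local minimum.

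\begin{corollary}
For a finite state-blind stochastic game with this weight, $v_\Pi(0,\cdot)$ converges uniformly, as $\delta(\Pi)\to0$, to the unique viscosity solution of \eqref{stat}.
\end{corollary}

\begin{proof}
We treat maxima; minima are symmetric. If $\Pi$ has equal steps and contains $t$, then $v_\Pi(t,\cdot)=e^{-\lambda t}v_\Pi(0,\cdot)$. Hence $v(t,p)=e^{-\lambda t}w(p)$, where $w:=v(0,\cdot)$. Suppose that $w-\chi$ has a local maximum at $p$, and shift $\chi$ so that $\chi(p)=w(p)$. Then $v-e^{-\lambda t}\chi$ has a local maximum at $(0,p)$, which gives $\lambda w(p)\le H(0,p,\nabla\chi(p))$. So $w$ solves \eqref{stat}.

Conversely, let $\widetilde w$ solve \eqref{stat}, and let $e^{-\lambda t}\widetilde w-\psi$ have a local maximum at $(t,p)$. Increasing $t$ shows that $\partial_t\psi\ge-\lambda e^{-\lambda t}\widetilde w(p)$. Varying $p$ shows that $\lambda\widetilde w(p)\le H(0,p,e^{\lambda t}\nabla\psi)=e^{\lambda t}H(t,p,\nabla\psi)$. Thus $e^{-\lambda t}\widetilde w$ solves \eqref{pde}. It vanishes at $+\infty$, so $\widetilde w=w$ by Theorem~\ref{main}.
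\end{proof}

\section{Final comments}\label{final}

\begin{remark}[Finite horizon]
If $T<+\infty$, letting $S\to T$ in \eqref{rate} gives $\|v_\Pi-v\|_\infty\le Ce^{CT}\sqrt{\delta(\Pi)}$. The constant does not involve the modulus of continuity of $k$. We do not claim that this rate is optimal.
\end{remark}

\begin{remark}[Compact action sets]
An extension to compact action sets is indicated in \cite[\S6]{Nov25}. Suppose that $\Omega$ is finite, $I$ and $J$ are compact metric spaces, and $g$ and $q$ are continuous. Then \eqref{val} remains true for continuous $F$ and $G$, and its extrema are attained. Given the existence of the value and the Shapley equation \eqref{shapley}, the rest of \S\ref{proof} applies without change.
\end{remark}

\end{document}
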